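\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\pos}{pos}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A trichotomy for rank-one sets with linear side constraints\\ and consequences for the pooling problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which linear side constraints allow the nonnegative rank-1 matrices to be convexified, and optimized over, efficiently up to a feasibility tolerance. The answer covers every class of constraint matrices that has bounded integer entries and is closed under deleting constraints, rows and columns. Two parameters, the width and the shattering number, divide these classes into three types. Classes of bounded width have a fully polynomial approximation scheme. Those of unbounded width and bounded shattering number have a polynomial scheme, but no fully polynomial one unless $\mathrm{P}=\mathrm{NP}$. All others have a quasi-polynomial scheme, but no polynomial one under the Gap Exponential Time Hypothesis. The same trichotomy holds unconditionally for the size of linear, second-order cone and semidefinite relaxations. For the pooling problem, we prove the conjecture of Dey, Kocuk and Santana that simultaneous row and column bounds make linear optimization NP-hard, and we show that the convex hull then has no compact semidefinite formulation.
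\end{abstract}

\section{Introduction}
\subsection{Motivation}
Consider a quadratically constrained quadratic program (QCQP) of the form
\[
\min\left\{x^\top Cy \;\middle|\; l_k\le x^\top A^ky\le u_k\ \ \forall k\in\{1,\dots,m\}\right\},
\]
where $x$ and $y$ range over the standard simplices of $\R^{n_1}$ and $\R^{n_2}$. Substituting $W=xy^\top$ turns it into linear optimization over the set
\begin{equation}\label{eq:U}
\cU(\cA,l,u):=\Big\{W\in\R_+^{n_1\times n_2}\;\Big|\;\rank(W)\le1,\ \sum_{i,j}W_{ij}=1,\ l_k\le\langle A^k,W\rangle\le u_k\ \forall k\Big\}.
\end{equation}
We call $\cA=(A^1,\dots,A^m)$ the \emph{list} of side constraints. Fixing the overall sum is only a normalization. Any bounded set of nonnegative rank-1 matrices with linear side constraints is a projection of a set \eqref{eq:U}, after scaling and appending a slack row.

Dey, Kocuk and Santana~\cite{DKS} proposed to relax QCQPs by convexifying such sets, and they looked for lists that make this possible. They obtained a compact linear formulation when $A^k=\alpha^k\beta^\top$ for a common positive vector $\beta$. They also obtained second-order cone formulations for two constraints, and for certain lists spanned by two matrices. On the other hand, bounds on the individual entries lead to the boolean quadric polytope~\cite{BL}, and it is conjectured in~\cite{DKS} that bounds on both the row sums and the column sums are already NP-hard. Jalilian and Kocuk~\cite{JK} later described the convex hull of the latter set by a second-order cone formulation of exponential size.

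These results concern particular lists. The question behind them is which lists are tractable, and whether some useful structure remains to be found. Following~\cite{BM,FMP}, we study this question with an absolute tolerance on the constraints and the objective.

\subsection{Contributions}
Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:general}, answers the question for every hereditary class of lists with bounded integer entries. Fully polynomial algorithms and relaxations exist when the lists are bounded sums of the two ingredients in~\cite{DKS}: rank-1 matrices with a common factor, and matrices from a space of small dimension. They exist in no other case (for algorithms, unless $\mathrm{P}=\mathrm{NP}$). A second parameter identifies the classes that are tractable for each fixed tolerance. At both thresholds, semidefinite relaxations handle exactly the same classes as linear ones.

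The key step is a structure theorem. Every list of large width contains one of two kinds of sublists, which generalize bounds on the diagonal and bounds on row and column sums. We then show that each such sublist, whatever its coefficients, simulates the boolean quadric polytope.

Section~\ref{sec:pool} applies the results to the pooling problem, proves the conjecture of~\cite{DKS}, and compares our results and techniques with earlier work.

\section{General results}\label{sec:general}
\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, $e$ for the all-ones vector and $e_i$ for a unit vector. The function $\sgn$ takes values in $\{-,0,+\}$. Matrix norms are entrywise, and $\mathbb B$ is the unit ball of $\|\cdot\|_1$. We abbreviate \eqref{eq:U} to $\cU$ and let $\cU^\eps:=\cU(\cA,l-\eps e,u+\eps e)$. When a point of these sets is written $xy^\top$, both factors lie in their simplices. We set $|\cA|:=(m+1)n_1n_2$.

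Let $\cU\ne\emptyset$ and $0<\eps\le 1$. Given $C$ with $\|C\|_\infty\le1$, an \emph{$\eps$-solution} is a point $W\in\cU^\eps$ with $\langle C,W\rangle\le\min_{V\in\cU}\langle C,V\rangle+\eps$. A \emph{PTAS} for a class of lists computes one from rational data $(\cA,l,u,C)$ in polynomial time for each fixed $\eps$. An \emph{FPTAS} runs in time polynomial in the input length and $1/\eps$. An \emph{$\eps$-relaxation} is a convex set $R$ with
\[
\conv(\cU)\subseteq R\subseteq\conv(\cU^\eps)+\eps\mathbb B .
\]
The size of a linear relaxation is the number of inequalities in an extended formulation. The size of a semidefinite one is the order of the matrix inequality, so semidefinite lower bounds also apply to linear and second-order cone formulations. A class \emph{has} relaxations of a given size if they exist for all its lists and all $l,u$.

A \emph{sublist} is obtained by deleting and permuting constraints, rows and columns. A class is \emph{hereditary} if it is closed under taking sublists.

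With $A^0:=ee^\top$, define
\[
w_1:=\max_{y}\dim\spn\{A^ky\mid 0\le k\le m\},\qquad
w_2:=\max_{x}\dim\spn\{x^\top A^k\mid 0\le k\le m\}.
\]
The \emph{width} of $\cA$ is $w:=\min\{w_1,w_2\}$. It counts the independent constraints on one factor when the other is fixed.

Column $j$ \emph{shatters} a set $I$ of rows if, for some threshold $\theta$, every subset of $I$ equals $\{i\in I\mid A^k_{ij}\ge\theta\}$ for some $k\in[m]$. Let $v_1$ be the largest size of a set of rows shattered by a column, and define $v_2$ by transposition. The \emph{shattering number} is $v:=\min\{v_1,v_2\}$.

Clearly $v\le\log_2(m+1)$. We also have $v\le w$. Indeed, let $z\neq 0$ be supported on a set $I$ shattered by column $j$. The constraints $k,k'$ that cut out $\{i\mid z_i>0\}$ and its complement satisfy $z^\top(A^k-A^{k'})e_j>0$, so $w_1\ge|I|$.

\begin{theorem}\label{thm:main}
Let $\Delta$ be a positive integer, and let $\cC$ be a hereditary class of lists with integer entries in $[-\Delta,\Delta]$. Then, the following hold:
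\begin{enumerate}
\item[(i)] If $w$ is bounded on $\cC$, then $\cC$ has an FPTAS and linear $\eps$-relaxations of size polynomial in $|\cA|$ and $1/\eps$.
\item[(ii)] If $w$ is unbounded and $v$ is bounded, then $\cC$ has a PTAS and, for each fixed $\eps$, linear $\eps$-relaxations of polynomial size. It has no FPTAS unless $\mathrm{P}=\mathrm{NP}$, and it has no semidefinite $\eps$-relaxations of size polynomial in $|\cA|$ and $1/\eps$.
\item[(iii)] If $v$ is unbounded, then for each fixed $\eps$ the class has a quasi-polynomial algorithm and linear $\eps$-relaxations of quasi-polynomial size. It has no PTAS unless Gap-ETH fails, and for some $\eps_0>0$ it has no semidefinite $\eps_0$-relaxations of polynomial size.
\end{enumerate}
\end{theorem}

The positive statements follow from Propositions~\ref{prop:width} and~\ref{prop:vc}. The negative ones are Theorems~\ref{thm:width} and~\ref{thm:vc}. Gap-ETH is stated in Section~\ref{sec:vc}.

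\subsection{Cases with small polyhedral relaxations}
We first describe the lists of bounded width.

\begin{proposition}\label{prop:structure}
If $w_2\le r$, then there are matrices $B_s$ and vectors $\beta_s$, $s\in[r]$, such that
\[
A^k=\sum_{s=1}^r\lambda^k_sB_s+\sum_{s=1}^r\alpha^k_s\beta_s^\top\qquad\forall k\in[m]
\]
for some scalars $\lambda_s^k$ and vectors $\alpha_s^k$. Conversely, every list of this form has $w_2\le2r+1$.
\end{proposition}
\begin{proof}
We may assume $r=w_2$. Let $\hat x$ attain the maximum defining $w_2$, and let $L=\spn\{A^0,\dots,A^m\}$. Choose $B_1,\dots,B_r\in L$ such that the vectors $\beta_s^\top:=\hat x^\top B_s$ are independent. Each $A^k$ is a combination of the $B_s$ plus some $A\in L$ with $\hat x^\top A=0$. Suppose row $i$ of $A$ were outside the span of the $\beta_s^\top$. For $x=\hat x+\lambda e_i$ with small $\lambda\ne0$, the $r+1$ vectors $x^\top B_s$ and $x^\top A$ would then be independent, a contradiction. For the converse, every $x^\top A^k$ lies in the span of $e^\top$, the $x^\top B_s$ and the $\beta_s^\top$.
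\end{proof}

For a finite subset $Y$ of the simplex, let $R(Y):=\conv\{xy^\top\in\cU^\eps\mid y\in Y\}$. This polytope has the disjunctive formulation
\begin{align*}
&W=\sum_{y\in Y}z^yy^\top,\qquad \sum_{y\in Y}e^\top z^y=1,\qquad z^y\ge0&&\forall y\in Y,\\
&(l_k-\eps)\,e^\top z^y\le(z^y)^\top A^ky\le(u_k+\eps)\,e^\top z^y&&\forall k\in[m],\ y\in Y.
\end{align*}
Call $Y$ \emph{sufficient} if $\cU\subseteq R(Y)+\eps\mathbb B$. In that case $R(Y)+\eps\mathbb B$ is an $\eps$-relaxation, and solving one linear program in $x$ for each $y\in Y$ gives an $\eps$-solution. The next two results also hold after transposition, and an algorithm can try both orientations.

\begin{proposition}\label{prop:width}
Suppose $\cA$ has real entries in $[-\Delta,\Delta]$ and $w_2\le r$. Let $H=\lceil r\Delta/\eps\rceil$, and let $Y$ consist of the points of the simplex with at most $r$ nonzero entries, all multiples of $1/H$. Then $Y$ is sufficient and $|Y|\le(n_2(H+1))^r$.
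\end{proposition}
\begin{proof}
Let $xy^\top\in\cU$. The polytope $\{y'\ge0\mid x^\top A^ky'=x^\top A^ky,\ 0\le k\le m\}$ contains $y$, and its vertices have at most $r$ nonzero entries. By convexity, we may assume that $y$ is such a vertex. Now $y$ is a convex combination of the vertices $\hat y$ of
\[
\{y'\mid e^\top y'=1,\ \lfloor Hy_j\rfloor\le Hy'_j\le\lceil Hy_j\rceil\ \forall j\}.
\]
These vertices belong to $Y$ and satisfy $\|\hat y-y\|_1\le r/H$. Hence $x\hat y^\top\in\cU^\eps$, and so $xy^\top\in R(Y)$.
\end{proof}

The tolerance cannot be removed from this result. Minimizing $(c^\top x)(d^\top x)$ over a polytope is NP-hard~\cite{Mat}. After an affine rescaling, this problem needs only two columns: impose $y_1=c^\top x$ and minimize $y_1d^\top x$.

\begin{proposition}\label{prop:vc}
Suppose $\cA$ has integer entries in $[-\Delta,\Delta]$ and $v_2\le r$, where $r\ge1$. For some $H=O(\Delta^2r/\eps^4)$, the set $Y$ of points of the simplex whose entries are multiples of $1/H$ is sufficient, and $|Y|\le n_2^H$.
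\end{proposition}
\begin{proof}
Let $xy^\top\in\cU$, and let $\hat y$ be the empirical distribution of $H$ independent samples from $y$. There is an absolute constant $c_0$ such that every family of subsets of $[n_2]$ of VC dimension at most $r$ satisfies $\mathbb E\max_S|\hat y(S)-y(S)|\le c_0\sqrt{r/H}$~\cite[Section 8.3]{Ver}. We have
\[
A^k_{ij}=-\Delta+\sum_{\theta=1-\Delta}^{\Delta}\mathbf 1[A^k_{ij}\ge\theta],
\]
and for fixed $i$ and $\theta$ the sets $\{j\mid A^k_{ij}\ge\theta\}$ form such a family. Therefore
\[
\mathbb E\max_k|x^\top A^k(\hat y-y)|\le\sum_ix_i\,\mathbb E\max_k|e_i^\top A^k(\hat y-y)|\le2\Delta c_0\sqrt{r/H}\le\eps^2/2
\]
for a suitable $H$. By Markov's inequality, $x\hat y^\top\in\cU^\eps$ with probability at least $1-\eps/2$. Let $y'$ be the expectation of $\hat y$ conditioned on this event. Then $x(y')^\top\in R(Y)$, and $\mathbb E\hat y=y$ gives $\|y-y'\|_1\le\eps$.
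\end{proof}

\subsection{Unavoidable sublists}
In the rest of Section~\ref{sec:general}, all lists have integer entries in $[-\Delta,\Delta]$.

A \emph{chain} of order $n$ is a list of the form
\[
A^k_{ij}=\tau\big(\sgn(k-j),\sgn(i-j)\big)\qquad k,i,j\in[n],
\]
where $\tau$ is not \emph{additive}, that is, not of the form $\tau(a,b)=f(a)+g(b)$. The list $A^k=e_ke_k^\top$ is an example.

Let $\pos_k(0):=*$, and $\pos_k(i):=\sgn(i-k)$ for $i>0$. A \emph{cross} of order $n$ has rows and columns $0,\dots,n$, and consists of the matrices
\[
P^k_{ij}=\varphi\big(\pos_k(i),\min\{j,1\}\big),\qquad Q^k_{ij}=\psi\big(\pos_k(j),\min\{i,1\}\big)\qquad k\in[n],
\]
where neither $\varphi(\cdot,0)$ nor $\psi(\cdot,0)$ is constant on $\{-,0,+\}$. The row and column sums $P^k=e_ke^\top$, $Q^k=ee_k^\top$ are an example. We call $\tau$, respectively $(\varphi,\psi)$, the \emph{pattern}.

\begin{theorem}\label{thm:ramsey}
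For all $\Delta$ and $n$, every list of sufficiently large width has a sublist that is a chain, a transposed chain or a cross of order $n$.
\end{theorem}

We use Ramsey's theorem in the following form. If $[T]^3$ is colored with a fixed number of colors and $T$ is large enough, then $[T]$ has a \emph{homogeneous} subset of any prescribed size. On this subset the color of $(a,b,c)$ depends only on the signs of $a-b$, $a-c$ and $b-c$.

A \emph{ladder} of order $n$ in column $j$ consists of constraints $k_1,\dots,k_n$ and rows $i_1,\dots,i_n$ such that $A^{k_a}_{i_bj}$ is a nonconstant function of $\sgn(b-a)$. These constraints are necessarily distinct, and so are these rows.

\begin{lemma}\label{lem:ladder}
Let $n\ge3$. If $w_1$ is sufficiently large in terms of $\Delta$ and $n$, then $\cA$ contains a chain or a ladder of order $n$.
\end{lemma}
\begin{proof}
We choose constraints $k_t,k'_t$, rows $i_t,i'_t$ and columns $j_t$, for $t=1,2,\dots$, so that
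\[
D(a,b,c):=(e_{i_b}-e_{i'_b})^\top(A^{k_a}-A^{k'_a})e_{j_c}
\]
satisfies
\begin{equation}\label{eq:D}
D(a,a,a)\ne0,\qquad D(a,b,c)=0\ \text{ if } a>\max\{b,c\}\text{ or }b>\max\{a,c\}.
\end{equation}
Suppose that $t$ steps have been made. Call two constraints equivalent if they agree at every position formed by a chosen row and a chosen column. Call two rows equivalent if they agree on the chosen columns in every chosen constraint. Each relation has at most $c_t=(2\Delta+1)^{2t^2}$ classes. Any equivalent constraints $k,k'$, equivalent rows $i,i'$ and column $j$ with $(e_i-e_{i'})^\top(A^k-A^{k'})e_j\ne0$ extend the sequence.

If there are none, fix $y$ and consider the matrix $[(A^ky)_i]_{k,i}$. On each product of two classes it has the form $f(k)+g(i)$, and hence rank at most two. This gives $w_1\le2c_t^2+1$. So the sequence is as long as we wish if $w_1$ is large.

Each choice of $\kappa\in\{k,k'\}$ and $\iota\in\{i,i'\}$ defines an array $Z(a,b,c)=A^{\kappa_a}_{\iota_bj_c}$. Color $(a,b,c)$ by the values of these four arrays, and by which of the five sequences have equal terms at $a$ and $b$. Pass to a homogeneous subset, renumbered as $[n+1]$. Then \eqref{eq:D} still holds, and each sequence is constant or injective.

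If some array is nonconstant on $\{(a,b,1)\mid a,b>1\}$ or on $\{(a,b,n+1)\mid a,b\le n\}$, we have a ladder. Otherwise each array has the form $\tau(\sgn(a-c),\sgn(b-c))$. If all four functions $\tau$ were additive, we would have
\[
D(1,1,1)=D(2,1,1)+D(1,3,1)-D(2,3,1),
\]
contradicting \eqref{eq:D}. So some $\tau$ is not additive.

It remains to check that its three sequences are injective. If $\kappa$ or $\iota$ were constant, $\tau$ would depend on only one argument. If $j$ were constant, then $Z(a,b,3)=Z(a,b,1)$ for $a,b\in\{2,3,4\}$ would make $\tau$ constant. Thus we have a chain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ramsey}]
Apply Lemma~\ref{lem:ladder}, with a large order, to $\cA$ and to its transpose. If no chain arises, we get a ladder $(k_t,i_t)_t$ in a column $j_0$ and a transposed ladder $(k'_t,j_t)_t$ in a row $i_0$. After discarding terms, both are indexed by $[T]$ with $T$ large, they share no constraint, and they avoid row $i_0$ and column $j_0$, respectively.

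Color $(a,b,c)$ by the eight entries $A^k_{ij}$ with $k\in\{k_a,k'_a\}$, $i\in\{i_0,i_b\}$ and $j\in\{j_0,j_c\}$. Pass to a homogeneous subset, renumbered as $[2n]$. Keep the rows $i_0,i_1,\dots,i_n$, the columns $j_0,j_{n+1},\dots,j_{2n}$, and the constraints $P^t=A^{k_t}$ and $Q^t=A^{k'_{n+t}}$ for $t\in[n]$.

The entries of the $P^t$ are recorded by triples with $a,b\le n<c$, whose colors depend only on $\sgn(b-a)$. For row $i_0$ we may always take $b=a$. Similarly, the entries of the $Q^t$ are recorded by triples with $b\le n<a,c$, whose colors depend only on $\sgn(c-a)$. The two ladders give the required nonconstancy, so this sublist is a cross.
\end{proof}

\subsection{Cases with unbounded width}
We say that a list carries \emph{$N$ switches with constant $M\ge1$} if there are bounds $l,u$ and linear forms $a_0(x),\dots,a_N(x)$, $b_0(y),\dots,b_N(y)$, with coefficients in $[-M,M]$, such that:
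\begin{enumerate}
\item[(S1)] For every $\sigma\in\{\pm1\}^N$, some $W^\sigma=xy^\top\in\cU$ has $a_0(x)=b_0(y)=1$ and $a_s(x)=b_s(y)=\sigma_s$ for all $s\in[N]$.
\item[(S2)] If $0\le\eps\le1/M$ and $xy^\top\in\cU^\eps$, then $a_0(x),b_0(y)\ge1/M$. Moreover, for all $s\in[N]$, the ratios $\alpha_s=a_s(x)/a_0(x)$ and $\beta_s=b_s(y)/b_0(y)$ satisfy
\[
\min_{\sigma_s=\pm1}\big[(\alpha_s-\sigma_s)^2+(\beta_s-\sigma_s)^2\big]\le M(1-\alpha_s\beta_s+M\eps).
\]
\end{enumerate}

\begin{lemma}\label{lem:switch}
Fix a pattern, and let $N>\Delta$. A chain or cross of order $O(N)$ with this pattern has a sublist that carries $N$ switches with $M$ polynomial in $N$. The sublist, the bounds and the forms can be computed in polynomial time.
\end{lemma}

The idea is that differences of consecutive constraints are rank-1 matrices. By fixing one constraint and bounding its neighbor, we bound a product of two linear forms. The details are in Appendix~\ref{app:switch}. Next, we show that switches encode binary quadratic optimization.

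\begin{lemma}\label{lem:penalty}
Given $N$ switches with constant $M$, there are positive $\Lambda$ and $\eps$, with $\Lambda$ and $1/\eps$ polynomial in $N$ and $M$, that have the following property. For every $F(\sigma)=\sigma^\top G\sigma+g_0$ with $\|G\|_1,|g_0|\le N^2$, we can compute in polynomial time a matrix $C$ with $\|C\|_\infty\le1$ such that:
\begin{enumerate}
\item[(i)] $\langle C,W^\sigma\rangle=F(\sigma)/\Lambda$ for all $\sigma\in\{\pm1\}^N$;
\item[(ii)] if $F\ge1/2$ on $\{\pm1\}^N$, then $\langle C,W\rangle>\eps$ for all $W\in\cU^\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
The expressions
\[
g=a_0(x)b_0(y),\qquad\Phi=[a_s(x)b_t(y)]_{s,t\in[N]},\qquad f=Ng-\tr\Phi
\]
are linear in $W=xy^\top$. Put $L=2NM^7$, $K=2N^4L^2$ and $c(W)=\langle G,\Phi\rangle+g_0g+Kf$. By (S1), $c(W^\sigma)=F(\sigma)$.

Let $W\in\cU^\eps$ with $\eps\le1/(8KL^2)$. Then $M^{-2}\le g\le M^2$, $|\beta_t|\le M^2$ and $f=g\sum_s(1-\alpha_s\beta_s)$. Let $\sigma$ attain the minima in (S2), and put $d=\|\Phi-g\sigma\sigma^\top\|_\infty$. Since $|\alpha_s\beta_t-\sigma_s\sigma_t|\le M^2(|\alpha_s-\sigma_s|+|\beta_t-\sigma_t|)$, summing (S2) over $s$ gives
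\begin{equation}\label{eq:err}
d^2\le2M^5g\,(f+gNM\eps)\le L(f+L\eps).
\end{equation}
If $F\ge1/2$, it follows that
\[
c(W)\ge gF(\sigma)-N^2d+\frac{Kd^2}{L}-KL\eps\ge\frac1{2L}-\frac{N^4L}{4K}-KL\eps\ge\frac1{4L}.
\]
Let $\Lambda$ be a polynomial bound on the coefficients of $c$ that is independent of $F$. Let $C$ represent $c/\Lambda$, and decrease $\eps$ to at most $1/(8L\Lambda)$.
\end{proof}

For $\eps=0$, inequality \eqref{eq:err} shows that $\Phi$ maps $\{W\in\conv(\cU)\mid f=0,\ g=1\}$ onto $\conv\{\sigma\sigma^\top\}$, which is affinely isomorphic to a boolean quadric polytope.

For the size bounds we need a known result. The \emph{sos degree} of $f:\{0,1\}^r\to\R_+$ is the least $d$ such that, on the cube, $f$ is a sum of squares of polynomials of degree at most $d/2$. The next statement combines Theorem~1.8 of Lee, Raghavendra and Steurer~\cite{LRS} with the factorization theorem~\cite{GPT,BPZ}.

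\begin{fact}\label{fact:LRS}
Fix $f:\{0,1\}^r\to\R_+$ of sos degree $d+2$. Consider the matrix $[f(z_S)]$, indexed by the $r$-subsets $S\subseteq[N]$ and the vectors $z\in\{0,1\}^N$. Suppose that, up to transposition and positive scaling, it lists the values of affine functions that are nonnegative on a convex set $R$ at points of $R$. Then every semidefinite formulation of $R$ has size $\Omega((N/\log N)^{d/4})$.
\end{fact}

\begin{theorem}\label{thm:width}
A hereditary class $\cC$ of unbounded width has no FPTAS unless $\mathrm{P}=\mathrm{NP}$. It has no semidefinite $\eps$-relaxations of size polynomial in $|\cA|$ and $1/\eps$.
\end{theorem}
\begin{proof}
There are finitely many patterns. By Theorem~\ref{thm:ramsey} and heredity, after transposing if necessary, $\cC$ contains the chains of all orders or the crosses of all orders with one fixed pattern. Thus Lemmas~\ref{lem:switch} and~\ref{lem:penalty} apply to lists in $\cC$, with $|\cA|$ and $1/\eps$ polynomial in $N$.

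Given a graph on $[N]$ and an integer target $\kappa$, let
\[
F(\sigma)=\kappa-\sum_{\text{edges }st}\frac{1-\sigma_s\sigma_t}{2}.
\]
If some cut has at least $\kappa$ edges, every $\eps$-solution has value at most $\eps$. Otherwise $F\ge1$, and every $\eps$-solution has value greater than $\eps$. So an FPTAS would solve Max-Cut in polynomial time.

Next, fix an odd $r$. For $|S|=r$, let $F_S(\sigma)=(\sum_{s\in S}\sigma_s)^2-1/2$, which is at least $1/2$. By Lemma~\ref{lem:penalty}, the corresponding linear functions are nonnegative on every $\eps$-relaxation and take the values $F_S(\sigma)/\Lambda$ at the points $W^\sigma$. Grigoriev's knapsack bound~\cite{Gri1} says that $(\sum_{s=1}^r(2z_s-1))^2-1/2$ has sos degree at least $r$. Fact~\ref{fact:LRS} gives size $\Omega((N/\log N)^{(r-2)/4})$, and $r$ is arbitrary.
\end{proof}

In particular, for every such class, exact optimization is NP-hard and the exact convex hulls have no compact semidefinite formulation.

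\subsection{Cases with unbounded shattering number}\label{sec:vc}
Let $\cB$ be a list with rows and columns $0,\dots,q$. Its \emph{blow-up} $\cB[n]$ replaces each row and each column other than $0$ by a \emph{group} of $n$ copies.

\begin{lemma}\label{lem:blowup}
Let $v$ be unbounded on a hereditary class $\cC$. For every $q$, there is a list $\cB=(P^S,Q^S)_{S\subseteq[q]}$ such that $\cB[n]\in\cC$ for all $n$, and such that for every $S\subseteq[q]$:
\begin{enumerate}
\item[(i)] row $0$ of $P=P^S-P^{[q]\setminus S}$ is zero, $P_{s0}\ge1$ for $s\in S$, and $P_{s0}\le-1$ for $s\in[q]\setminus S$;
\item[(ii)] $Q=Q^S-Q^{[q]\setminus S}$ has $Q_{00}=0$, $Q_{0t}\ge1$ for $t\in S$, and $Q_{0t}\le-1$ for $t\in[q]\setminus S$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:blowup}. Let $0<\rho<1/3$ and $\pi=(1-\rho,\rho/q,\dots,\rho/q)$. In $\cB[n]$, set both bounds of each constraint equal to $\pi^\top A\pi$, where $A$ is the corresponding matrix of $\cB$. For a point $xy^\top$, let $\bar x,\bar y\in\R^{q+1}$ be the vectors of group sums, with $\bar x_0=x_0$ and $\bar y_0=y_0$.

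\begin{lemma}\label{lem:rigid}
If $\eps\le\rho^2$, $xy^\top\in\cU^\eps$ and $(1-x_0)+(1-y_0)\le3\rho$, then $\|\bar x-\pi\|_1+\|\bar y-\pi\|_1=O(\rho^2)$. The implied constant depends only on $\Delta$.
\end{lemma}
\begin{proof}
Let $A$ be one of the differences in Lemma~\ref{lem:blowup}. The quantity $(\bar x-\pi)^\top A\bar y+\pi^\top A(\bar y-\pi)$ has absolute value at most $2\eps$. The vectors $\bar x$, $\bar y$ and $\pi$ are within $\ell_1$-distance $O(\rho)$ of $e_0$, so
\[
(\bar x-\pi)^\top Ae_0+e_0^\top A(\bar y-\pi)=O(\rho^2).
\]
Take $A=P$ with $S=\{s\in[q]\mid\bar x_s\ge\pi_s\}$. The second term vanishes, and the first is at least $\sum_{s\in[q]}|\bar x_s-\pi_s|\ge\|\bar x-\pi\|_1/2$. Hence $\|\bar x-\pi\|_1=O(\rho^2)$. Now take $A=Q$ with $S=\{t\in[q]\mid\bar y_t\ge\pi_t\}$. The first term is $O(\rho^2)$, and the second is at least $\|\bar y-\pi\|_1/2$.
\end{proof}

We consider formulas with three literals per clause and $E$ literal occurrences in total, in which every variable occurs. Let $\viol(z)$ be the fraction of clauses violated by an assignment $z$. A formula is \emph{$\delta$-far} if $\viol(z)\ge\delta$ for all $z$.

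\emph{Gap-ETH}~\cite{Din,MR} asserts that, for some $\delta,\gamma>0$, no algorithm distinguishes satisfiable formulas from $\delta$-far ones in time $O(2^{\gamma E})$. By the standard expander reduction~\cite{PY}, each variable may be assumed to occur a bounded number of times. For the unconditional bound we use random formulas instead.

\begin{fact}[\cite{Gri2,Sch}]\label{fact:sos}
For every sufficiently small $\delta>0$, there are $\delta$-far formulas with $E$ arbitrarily large such that each variable occurs $o(E)$ times and $\viol-\delta/24$ has sos degree $\Omega(E)$.
\end{fact}

\begin{theorem}\label{thm:vc}
Let $v$ be unbounded on a hereditary class $\cC$. There is $\eps_0>0$ such that $\cC$ has no semidefinite $\eps_0$-relaxations of polynomial size and, under Gap-ETH, no polynomial-time algorithm for $\eps_0$-solutions.
\end{theorem}
\begin{proof}
Fix a small rational $\delta>0$ and an integer $q$. Take a formula with $E$ large in which each variable occurs $o(E)$ times.

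\emph{Partition.} Distribute the variables greedily among $q$ groups, so that each group has $E/q+o(E)$ occurrences. Classify the clauses into $q^3$ types according to the groups of their variables, and spread each type evenly over $q$ groups of clauses. For large $E$, the variables of group $t$ then have at most $2E/q^2$ occurrences in the clauses of group $s$. In particular, each group of clauses contains at most $2E/q$ occurrences, and each group of variables has at most $2E/q$ members.

\emph{Objective.} A \emph{labeling} of $\cB[n]$ gives each row in group $s$ a value for every variable occurrence in the clauses of group $s$. It gives each column in group $t$ a value for every variable of group $t$. For such a row $i$ and column $j$, consider the occurrences of variables of group $t$ in clauses of group $s$. Call one \emph{bad} if $i$ and $j$ disagree on it, or if the values of $i$ violate its clause. Let $D_{ij}\in[0,2]$ be $q^2/E$ times the number of bad occurrences, and let $D$ vanish on row $0$ and column $0$. Define
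\[
c(W)=(1-x_0)+(1-y_0)+\frac{12}{\delta\rho}\langle D,W\rangle-\frac{5\rho}2 .
\]
Using $\sum_{i,j}W_{ij}=1$, we regard $c$ as a linear function of $W$.

Suppose we select one row and one column from each group, all labeled according to a single assignment $z$. Give them weight $\rho/q$, and give row $0$ and column $0$ weight $1-\rho$. The resulting point lies in $\cU$ and has $\langle D,W\rangle=\rho^2\viol(z)$, so
\begin{equation}\label{eq:honest}
c(W)=\frac{12\rho}{\delta}\Big(\viol(z)-\frac{\delta}{24}\Big).
\end{equation}

\emph{Soundness.} Suppose the formula is $\delta$-far, and let $\rho$ be a sufficiently small rational depending only on $\Delta$ and $\delta$. We claim that, for every labeling, $c\ge\rho/2$ on $\cU^{\rho^2}$. This is clear at points with $(1-x_0)+(1-y_0)\ge3\rho$, so we may apply Lemma~\ref{lem:rigid}.

Select any row $i_s$ and any column $j_t$ from each group. The columns define an assignment, and each of the at least $\delta E/3$ clauses that it violates has a bad occurrence. Thus $\sum_{s,t}D_{i_sj_t}\ge\delta q^2/3$. Now make the selections independently at random, in proportion to $x$ and $y$ (arbitrarily in a group of weight zero), and let $\bar D_{st}=\mathbb ED_{i_sj_t}$. Then
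\[
\langle D,W\rangle=\sum_{s,t\in[q]}\bar x_s\bar y_t\bar D_{st}\ge\frac{\delta\rho^2}3-2\sum_{s,t\in[q]}\Big|\bar x_s\bar y_t-\frac{\rho^2}{q^2}\Big|\ge\frac{\delta\rho^2}3-O(\rho^3)\ge\frac{\delta\rho^2}4,
\]
which proves the claim.

The coefficients of $c$ are bounded by $\Lambda=3+24/(\delta\rho)$. Let $C$ represent $c/\Lambda$, and put $\eps_0=\min\{\rho^2,\rho/(4\Lambda)\}$. Note that $\eps_0$ does not depend on $q$. For a $\delta$-far formula and any labeling, we have
\begin{equation}\label{eq:sound}
\langle C,W\rangle>\eps_0\qquad\forall W\in\cU^{\eps_0}.
\end{equation}

\emph{Algorithms.} Take $n=2^{\lceil2E/q\rceil}$ and a labeling in which every possible label appears. By \eqref{eq:honest} and \eqref{eq:sound}, an $\eps_0$-solution distinguishes satisfiable formulas from $\delta$-far ones. For fixed $q$, the list $\cB$ is a fixed finite object that can be built into the reduction. An algorithm whose running time is a polynomial of degree $d$ would therefore decide the gap problem in time $2^{O(dE/q)}$. For large $q$, this contradicts Gap-ETH.

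\emph{Relaxations.} Fix $q$, and then fix a large formula from Fact~\ref{fact:sos}, say with $r$ variables. Let $N\to\infty$ and $n=N^{\lceil2E/q\rceil}$. Let the rows of each group enumerate, with repetitions, all maps from the occurrences of that group to $[N]$. Let the columns do the same for the variables.

Composing these maps with any $z\in\{0,1\}^N$ gives a labeling, and hence a matrix $C_z$. By \eqref{eq:sound}, $\langle C_z,\cdot\rangle$ is nonnegative on every $\eps_0$-relaxation. For $S=\{s_1<\dots<s_r\}\subseteq[N]$, select from each group a row or column that sends the $h$th variable, and its occurrences, to $s_h$ for all $h$. With the weights above, this gives a point $W^S\in\cU$ that does not depend on $z$. By \eqref{eq:honest}, $\langle C_z,W^S\rangle$ is a fixed positive multiple of $\viol(z_S)-\delta/24$. Fact~\ref{fact:LRS} gives size $N^{\Omega(E)}=n^{\Omega(q)}$. Since $|\cB[n]|=O(n^2)$ for fixed $q$, and $q$ is arbitrary, no polynomial bound holds.
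\end{proof}

\section{Application of results to the pooling problem}\label{sec:pool}
\subsection{Substructures of a pool}
In the rank-1 formulation of~\cite{DKS}, the entry $W_{ij}$ is the flow through a pool that originates at source $i$ and leaves along arc $j$. Capacities bound the row sums and the column sums. Suppose arc $j$ is the only supply of a terminal. A requirement on specification $k\in K$ at that terminal then has the matrix $(\lambda^k-\mu^k_je)e_j^\top$, where $\lambda^k$ lists the values at the sources and $\mu_j^k$ is the limit.

Keep all these requirements, all column bounds, and the bounds on $r$ of the rows. Every $A^ky$ is then a combination of $e$, the $|K|$ specification vectors and $r$ unit vectors. Allowing for the slack row, the width is at most $|K|+r+2$. For fixed $|K|$ and $r$, Proposition~\ref{prop:width} gives fully polynomial linear relaxations of this substructure, with data scaled to $[-1,1]$.

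The list of all row and column sums has $w=\min\{n_1,n_2\}$ and $v\le2$. These lists and their sublists therefore fall under Theorem~\ref{thm:main}(ii). The conjecture of~\cite{DKS} concerns the version without a constraint on the overall sum. We prove it directly, for the set with unit capacities and no lower bounds:
\[
\mathcal S_n:=\{W\in\R^{n\times n}_+\mid\rank(W)\le1,\ We\le e,\ W^\top e\le e\}.
\]

\begin{proposition}\label{prop:conj}
Linear optimization over $\mathcal S_n$ is strongly NP-hard. Every semidefinite formulation of $\conv(\mathcal S_{2N})$ has size $2^{\Omega(N^{2/13})}$.
\end{proposition}
\begin{proof}
A nonzero $W\in\mathcal S_n$ equals $rc^\top/s$, where $r,c\in[0,1]^n$ are its row and column sums and $s=s(W)\le n$ is its overall sum. With $d_i=r_i(1-c_i)+c_i(1-r_i)\ge0$, we have
\begin{equation}\label{eq:trace}
2s(1-\tr W)=\sum_id_i .
\end{equation}
Given a graph on $[n]$ with stability number $\alpha$, let $f(W)=1-\tr W+\sum_{i\sim j}W_{ij}$, and maximize $s(W)-8n^2f(W)$. A nonempty stable set $T$ with indicator vector $\chi$ gives the point $\chi\chi^\top/|T|$, whose value is $|T|$.

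Conversely, a point of positive value has $0\le f\le1/(8n)$, and so $\sum_id_i\le1/4$. The set $T=\{i\mid r_i,c_i\ge1/2\}$ is stable, since an edge inside it would give $f\ge1/(4n)$. For $i\notin T$ we have $r_i\le2d_i$. Hence the value is at most $s\le|T|+1/2$. The optimum thus lies in $[\alpha,\alpha+1/2]$, which proves the first claim.

Let $n=2N$. By \eqref{eq:trace}, $\tr W=1$ defines a face of $\conv(\mathcal S_n)$, namely the convex hull of the points $\chi\chi^\top/|T|$ with $\emptyset\ne T\subseteq[n]$. Pass to its face where $W_{i,N+i}=0$ for all $i\in[N]$. There $s(W)\le N$ is valid, and $s(W)=N$ leaves the sets $T$ that contain exactly one of $i$ and $N+i$ for each $i$. The leading $N\times N$ block of $NW$ maps this last face onto $\conv\{zz^\top\mid z\in\{0,1\}^N\}$. That polytope needs size $2^{\Omega(N^{2/13})}$~\cite[Theorem 1.1]{LRS}.
\end{proof}

\subsection{Comparison with previous work}
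Table~\ref{tab} places the lists discussed above in the classification. The formulations of~\cite{DKS} are exact, whereas our positive results allow a tolerance and cover more lists. Proposition~\ref{prop:conj} shows that the formulation of~\cite{JK} cannot be replaced by one of polynomial size.

\begin{table}[h]
\centering
\caption{Some side constraints and their place in Theorem~\ref{thm:main} (for bounded integer entries).}\label{tab}
\begin{tabular}{llc}
Side constraints&Known convex hull&Case\\ \hline
$A^k=\alpha^k\beta^\top$ with $\beta>0$&compact linear formulation~\cite{DKS}&(i)\\
two constraints&second-order cone formulation~\cite{DKS}&(i)\\
row and column sums&second-order cone, exponential size~\cite{JK}&(ii)\\
individual entries&boolean quadric polytope for unit bounds~\cite{BL}&(ii)\\
diagonal entries&&(ii)\\
sums over all sets of rows or of columns&&(iii)
\end{tabular}
\end{table}

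The closest classification we know concerns sparsity. Bienstock and Mu\~noz~\cite{BM} give approximate linear formulations for polynomial problems of bounded treewidth, and Faenza, Mu\~noz and Pokutta~\cite{FMP} prove a converse. Their reduction chooses the constraints on a given graph. In our setting the constraint matrices are prescribed and may be dense, and a reduction chooses only a sublist, the bounds and the objective.

Several of our tools come from earlier work. Proposition~\ref{prop:structure} uses the perturbation argument of Flanders~\cite{Fla}, and Proposition~\ref{prop:width} builds on the support and discretization arguments of~\cite{DKS}. The sampling in Proposition~\ref{prop:vc} follows~\cite{Alt,LMM}; see~\cite{ALS} for the use of VC dimension in related bilinear problems. The analogue of Lemma~\ref{lem:ladder} for a single matrix is in~\cite{DOOV}. The inequality used for chains is related to the convex hulls of bounded products in~\cite{ABP}. Encoding formulas by groups of variables, and forcing near-uniform weights by subset tests, are ideas from the study of free games and approximate equilibria~\cite{AIM,BKW,BPR}. To our knowledge, Theorem~\ref{thm:ramsey}, the switches for arbitrary patterns and the resulting trichotomy are new. We did not optimize the size bounds, and stronger semidefinite lower bounds than those of~\cite{LRS} have recently appeared~\cite{PP}.

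\section{Conclusion}
For hereditary classes with bounded integer entries, the width and the shattering number determine whether a rank-1 set has fully polynomial, polynomial or only quasi-polynomial algorithms and relaxations. By Proposition~\ref{prop:structure}, any further such class with compact convex hulls must be assembled from the two ingredients already present in~\cite{DKS}.

Two questions remain open. We have not characterized the classes of bounded width that can be solved exactly. Also, our lower bounds rely on Ramsey's theorem, so they need bounded entries and give only weak estimates for a single list of given width.

\appendix
\section{Omitted proofs}
\subsection{Proof of Lemma~\ref{lem:switch}}\label{app:switch}
Start from a chain or cross of order $2n+1$. Delete the rows and columns of odd index, and halve all indices. The defining formulas are unchanged, but now the constraints are indexed by $k\in\{\frac12,1,\frac32,\dots,n+\frac12\}$. Constraints whose bounds are not specified below get the trivial bounds $\pm\Delta$.

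\medskip\noindent\textbf{Chains.} Let $n=3N+3$. Since $\tau$ is not additive, one of the functions $\tau(\cdot,0)-\tau(\cdot,+)$ and $\tau(\cdot,0)-\tau(\cdot,-)$ is nonconstant. By reversing the order of all indices, we may assume it is the first. Then, for some $a\in\{0,+\}$, the function $\theta(b)=\tau(a,b)-\tau(-,b)$ has $\kappa:=\theta(0)-\theta(+)\ne0$. Write $j^+=j$ if $a=0$, and $j^+=j+\frac12$ otherwise. The matrices $A^{j^+}$ and $A^{j-1/2}$ differ only in column $j$, and
\begin{equation}\label{eq:chain}
x^\top(A^{j^+}-A^{j-1/2})y=h_j(x)\,y_j,\qquad h_j(x):=\sum_i\theta(\sgn(i-j))\,x_i .
\end{equation}

The integer $h_j(e)=(j-1)\theta(-)+\theta(0)+(n-j)\theta(+)$ is affine in $j$. It is not identically zero. Indeed, $h_1(e)=0$ and $n-1>2\Delta$ would force $\theta(+)=\theta(0)=0$. So it vanishes for at most one $j$.

Divide $[n]$ into $N+1$ blocks of three consecutive indices. Choose $N$ blocks whose first indices $j_1,\dots,j_N$ have $H_s:=h_{j_s}(e)\ne0$. Put $d_s=e_{j_s}-2e_{j_s+1}+e_{j_s+2}$ and $\mu=1/(4\Delta n)$, and define
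\[
x^\sigma=\frac1n\Big(e+\frac{\mu}{\kappa}\sum_s\sigma_sH_sd_s\Big),\qquad y^\sigma=\frac1n\Big(e+\mu\sum_s\sigma_sd_s\Big).
\]
Since $|H_s|\le2\Delta n$, both vectors lie in the simplex. Let $p_s(x)=nh_{j_s}(x)/H_s$ and $q_s(y)=ny_{j_s}$. We have $h_{j_s}(d_s)=\kappa$, and $h_{j_s}(d_t)=0$ for $t\ne s$. Hence $p_s(x^\sigma)=q_s(y^\sigma)=1+\mu\sigma_s$. The forms are
\[
a_0=e^\top x,\qquad b_0=e^\top y,\qquad a_s=(p_s-a_0)/\mu,\qquad b_s=(q_s-b_0)/\mu .
\]

Consider $A=A^{j_s-1/2}$. Its off-diagonal $3\times3$ blocks are constant. In each diagonal block the entries depend only on $\sgn(i-j)$, so the row sums form an arithmetic progression, as do the column sums. Therefore $e^\top Ad_t=d_t^\top Ae=0$, and $d_t^\top Ad_{t'}=0$ for $t\ne t'$. Since $\sigma_t^2=1$, the value $(x^\sigma)^\top Ay^\sigma$ does not depend on $\sigma$. We fix this constraint at that value. By \eqref{eq:chain}, constraint $j_s^+$ takes two values at the points $W^\sigma=x^\sigma(y^\sigma)^\top$, and we use them as its bounds. Thus (S1) holds.

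Let $xy^\top\in\cU^\eps$ with $\eta:=2n^2\eps\le1/4$, and drop the index $s$. By \eqref{eq:chain},
\[
0<(1-\mu)^2-\eta\le pq\le(1+\mu)^2+\eta .
\]
As $q\ge0$, we get $p,q\in(0,2\Delta n]$. The number $r=\sqrt{pq}$ satisfies $|r-1|\le\mu+2\eta\le1$. Choose $\sigma=\pm1$ with $\sigma(r-1)=|r-1|$, and let $\zeta=\mu-|r-1|\ge-2\eta$. Then
\begin{align*}
\mu^2(1-\alpha\beta)&=\mu^2-(r-1)^2+(\sqrt p-\sqrt q)^2\\
&=\zeta^2+2\zeta|r-1|+(\sqrt p-\sqrt q)^2\ \ge\ \zeta^2+(\sqrt p-\sqrt q)^2-4\eta .
\end{align*}
Also,
\[
\mu|\alpha-\sigma|\le|p-r|+|r-1-\mu\sigma|=\sqrt p\,|\sqrt p-\sqrt q|+|\zeta|,
\]
and the same holds for $\beta$ with $p$ and $q$ exchanged. The Cauchy--Schwarz inequality now gives
\[
(\alpha-\sigma)^2+(\beta-\sigma)^2\le(4\Delta n+2)\big(1-\alpha\beta+4\eta/\mu^2\big).
\]
This proves (S2) with $M$ polynomial in $N$.

\medskip\noindent\textbf{Crosses.} Let $n=2N+1$ and $\rho=1/(8\Delta n)$. Define $x^\sigma=y^\sigma$ by
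\[
x^\sigma_0=1-n\rho,\qquad x^\sigma_{2s-1}=\rho(1+\sigma_s),\qquad x^\sigma_{2s}=\rho(1-\sigma_s),\qquad x^\sigma_n=\rho .
\]
Put $a_0=x_n/\rho$ and $a_s=(x_{2s-1}-x_n)/\rho$, and define $b_0,b_s$ in the same way from $y$.

Since $\varphi(\cdot,0)$ is nonconstant on $\{-,0,+\}$, one of the choices $i^+=i$ and $i^+=i+\frac12$ gives
\[
P^{i^+}-P^{i-1/2}=e_i\gamma^\top\qquad\forall i\in[n].
\]
Here $\gamma$ is an integer vector with $\gamma_0\ne0$, $\gamma_1=\dots=\gamma_n$ and $\|\gamma\|_\infty\le2\Delta$. The number $\Gamma=\gamma^\top y^\sigma$ does not depend on $\sigma$, and $|\Gamma|\ge\frac78-\frac14>\frac12$.

Let $i$ be odd. In $P^{i-1/2}$, rows $2s-1$ and $2s$ are equal for every $s$, and columns $1,\dots,n$ are equal. So this constraint has the same value at all points $W^\sigma=x^\sigma(y^\sigma)^\top$, and we fix it at that value. Then $P^{i^+}$ takes at most two values at these points, and we use them as its bounds. We treat the matrices $Q^k$ symmetrically. Thus (S1) holds.

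Let $xy^\top\in\cU^\eps$ with $\eps\le\rho/8$, and put $\lambda=\gamma^\top y/\Gamma$, so that $|\lambda|\le4\Delta$. The bounds imply
\[
x_n\lambda\ge\rho-4\eps\ge\rho/2,\qquad x_{2s-1}\lambda\le2\rho+4\eps .
\]
Hence $\lambda>0$, $a_0\ge1/(8\Delta)$ and $-1\le\alpha_s\le1+24\eps/\rho$. The same bounds hold for $b_0$ and $\beta_s$.

If $\alpha,\beta\in[-1,1]$ and $\alpha+\beta\ge0$, then
\[
(1-\alpha)^2+(1-\beta)^2\le4\Big(1-\frac{\alpha+\beta}2\Big)\le4(1-\alpha\beta).
\]
By symmetry, the function $4(1-\alpha\beta)-\min_{\sigma=\pm1}[(\alpha-\sigma)^2+(\beta-\sigma)^2]$ is nonnegative on $[-1,1]^2$. It is Lipschitz on $[-1,4]^2$, so its value at $(\alpha_s,\beta_s)$ is at least $-O(\eps/\rho)$. This proves (S2) with $M$ polynomial in $N$. \qed

\subsection{Proof of Lemma~\ref{lem:blowup}}\label{app:blowup}
By the Sauer--Shelah lemma, a family of more than $(d+1)^{d'}$ subsets of a $d$-element set shatters some $d'$ elements. We use the following consequence. Suppose that $2^d$ constraints shatter $d$ elements, that a bounded number of them are discarded, and that the rest are colored with a bounded number of colors. If $d$ is large enough, then one color class still shatters any prescribed number of elements.

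Fix $n$, and let $n'$ be large in terms of $n$, $q$ and $\Delta$. Take a list in $\cC$ in which a column $j_0$ shatters a very large set of rows, and a row $i_0$ shatters a very large set of columns. Remove $i_0$ and $j_0$ from these sets.

First, color the constraints that shatter the columns by their entry at $(i_0,j_0)$. One color class shatters $qn'$ columns. Split these columns into $q$ groups of size $n'$, and let $Q^S$ be a constraint of this class that cuts out the union of the groups in $S$.

Second, take the constraints that shatter the rows, and discard any $Q^S$ among them. Color the rest by their entries in row $i_0$, on column $j_0$ and on the $qn'$ chosen columns. In the same way, we obtain $q$ groups of $n'$ rows and constraints $P^S$ from a single color class. Since the entries are integers, (i) and (ii) hold for all chosen rows and columns, with $i_0$ and $j_0$ in the role of $0$.

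Finally, color each pair $(i,j)$ of a chosen row and a chosen column by the entries of all $2^{q+1}$ matrices at $(i,j)$, $(i,j_0)$ and $(i_0,j)$. Apply the bipartite Ramsey theorem to the $q^2$ pairs of groups in turn. If $n'$ is large enough, this leaves groups of size $n$ with a constant color on each pair of groups. Hence $\cB[n]\in\cC$ for some $\cB$ satisfying (i) and (ii). There are finitely many possible lists $\cB$, so one of them occurs for infinitely many $n$. By heredity, it occurs for all $n$. \qed

\end{document}
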